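\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A One-Potential Proof of the Finite-Sample Bound\\ for Gradient TD Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the high-probability
bound of Liu, Liu, Ghavamzadeh, Mahadevan, and Petrik for the projected gradient
TD algorithms GTD and GTD2, with the constants they state. The proof follows one
scalar potential. Since the iterates are projected, no sample can raise this
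potential by more than the squared diameter of the feasible set. Second moments
of the gradients then control its exponential moment, and one application of
Markov's inequality finishes the argument. We use no light-tail condition, no
union bound, and no external concentration or convergence theorem.
\end{abstract}

\section{INTRODUCTION}

Evaluating one policy from data collected by another is a basic task in
reinforcement learning (RL), and temporal difference (TD) learning with linear
features can diverge on it. The gradient TD algorithms GTD and GTD2
\citep{sutton08,sutton09} converge in this setting, at a cost per sample that is
linear in the number of features. \citet{liu15} recognized them as stochastic
gradient methods for a saddle-point problem and derived a finite-sample
guarantee. Their main result (their Theorem~1, with the rate supplied by their
Proposition~3) says that after $n$ samples, with probability $1-\delta$, the
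duality gap and hence the squared residual of the TD equation are
$O(\log(2/\delta)/\sqrt n)$.

The probabilistic work behind this result is done by Proposition~3.2 of
\citet{njls09}. Besides the usual telescoping of squared distances, its proof
needs {\bf 1)} a second projected recursion, driven by the noise, with its own
regret bound; {\bf 2)} a tail bound for a martingale; and {\bf 3)} a tail bound
for the sum of squared gradient norms, joined to the previous one by a union
bound. Both tail bounds rest on a light-tail condition.

Our contribution is to replace these three parts by a one-step estimate for a
single potential. The usual analysis bounds the effect of a sample by the size of
its gradient, and must then show that large gradients are very rare. But the next
iterate lies in the feasible set however large the gradient is. Keeping this
trivial bound caps each increment of the potential, and second moments do the
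rest. Two points in the original statement have to be made precise, namely the
range of the maximum in the duality gap and the scale of the step size. We settle
both as the original proofs require, and show in Section~\ref{sec:reading} that
the statement fails otherwise.

\section{PRELIMINARIES}

Consider a Markov decision process with transition kernel $P$, discount factor
$\gamma\in[0,1)$, and rewards bounded in absolute value by $R_{\max}$. We wish to
evaluate a target policy $\pi$ from $n$ independent samples $(s_t,a_t,r_t,s_t')$,
where $s_t\sim\xi$, $a_t\sim\pi_b(\cdot|s_t)$, and $s'_t\sim P(\cdot|s_t,a_t)$.
The behavior policy $\pi_b$ may or may not equal $\pi$. The importance weights
are $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$. Given a feature map $\phi$ with values
in $\mathbb{R}^d$, write $\phi_t=\phi(s_t)$, $\phi'_t=\phi(s'_t)$, and
\[
\hat A_t=\rho_t\phi_t(\phi_t-\gamma\phi'_t)^\top,\qquad
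\hat b_t=\rho_tr_t\phi_t,\qquad
\hat C_t=\phi_t\phi_t^\top .
\]
Their expectations are $A$, $b$, and $C$. The value function is approximated by
$\phi(\cdot)^\top\theta$, where $\theta$ should solve the TD equation $A\theta=b$.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and
$\|x\|_M^2=x^\top Mx$. \citet{liu15} measure the residual $A\theta-b$ in a
weighted norm $\|\cdot\|_\xi$. Their argument and ours use only its property
$\|x\|_\xi^2\le\xi_{\max}\|x\|^2$, where $\xi_{\max}=\max_s\xi(s)$.

\subsection{GRADIENT-BASED TD ALGORITHMS}

Let $(M,\hat M_t)=(I,I)$ for GTD and $(M,\hat M_t)=(C,\hat C_t)$ for GTD2, and
put $\tau=\|M\|$. Both algorithms aim to minimize $\|A\theta-b\|^2_{M^{-1}}$.
They keep a second vector $y\in\mathbb{R}^d$ and, with step size $\alpha$, iterate
\begin{equation}\label{eq:gtd}
\theta_{t+1}=\theta_t+\alpha\hat A_t^\top y_t,\qquad
y_{t+1}=y_t+\alpha(\hat b_t-\hat A_t\theta_t-\hat M_ty_t).
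\end{equation}

\subsection{RELATED WORK}

\citet{liu15} and the journal version \citep{liu18} both invoke \citet{njls09}.
\citet{wang17} give a direct analysis that also covers Markov data, using an
auxiliary recursion and Azuma's inequality. Specialized to independent samples,
theirs is the simplest earlier argument we know. It depends on an almost-sure
bound on the stochastic gradients, where the result considered here has their
standard deviation. \citet{jacobsen21} derive a bound of the original form for
online learners with adaptive regret guarantees, again under a light-tail
condition.

Bounds with logarithmic dependence on $1/\delta$ under weak moment assumptions
are known for methods that truncate or clip the gradients
\citep{nazin19,sadiev23}. For unmodified stochastic gradient descent on convex
problems with heavy-tailed noise, \citet{fatkhullin25} prove bounds in
expectation and, on an unbounded domain, a lower bound polynomial in $1/\delta$.
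In our proof the projection that is already in the algorithm does the work of
clipping.

Several of our ingredients are borrowed. The linearization of the gap and the
telescoping are as in \citet{njls09}. A regularized maximum of affine functions
is the potential of dual averaging \citep{nesterov09}. Its maximizer gives us a
comparison point that is known before the next sample, which is the purpose of
the auxiliary recursion of \citet{njls09}. See \citet{rakhlin17} for the general
link between regret inequalities and martingale tails. The use of
$e^x\le1+x+x^2$ is standard in proofs of Freedman-type inequalities
(e.g., \citealp{beygelzimer11}). The step we have not seen elsewhere is to build
the potential from the distances {\em after} projection, so that its increments
are bounded above whatever the noise.

\section{SADDLE-POINT FORMULATION OF GTD ALGORITHMS}

In this section, we recall the formulation of \citet{liu15}. Let
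$\Theta,Y\subset\mathbb{R}^d$ be nonempty compact convex sets, let
$Z=\Theta\times Y$, and define
\[
\cL(\theta,y)=\ip{b-A\theta}{y}-\tfrac12\|y\|_M^2,\qquad
F(\theta,y)=\big(-A^\top y,\;A\theta+My-b\big).
\]
Thus $F=(\nabla_\theta\cL,-\nabla_y\cL)$. Replacing $A,b,M$ by
$\hat A_t,\hat b_t,\hat M_t$ gives an unbiased estimate $\hat F_t$ of $F$. With
$z_t=(\theta_t,y_t)$, Eq.~\ref{eq:gtd} reads $z_{t+1}=z_t-\alpha\hat F_t(z_t)$.

\begin{definition}\label{def:err}
The error function, or duality gap, at $(\theta',y')\in Z$ is
\[
\Err(\theta',y')=\max_{y\in Y}\cL(\theta',y)-\min_{\theta\in\Theta}\cL(\theta,y').
\]
\end{definition}

\begin{proposition}\label{pro:lin}
If $\bar z_n$ is the average of $z_1,\dots,z_n\in Z$, then
\[
n\,\Err(\bar z_n)\le\max_{u\in Z}\sum_{t=1}^n\ip{F(z_t)}{z_t-u}.
\]
\end{proposition}
\begin{proof}
For $u=(\theta,y)$, expanding both sides shows that
\[
\cL(\theta_t,y)-\cL(\theta,y_t)=\ip{F(z_t)}{z_t-u}-\tfrac12\|y_t-y\|_M^2 .
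\]
The left side is convex in $z_t$. Drop the last term, apply Jensen's inequality,
and maximize over $u$.
\end{proof}

\section{FINITE-SAMPLE ANALYSIS}

We state the algorithm and the assumptions, and then prove the bound for GTD and
GTD2 together.

\subsection{THE PROJECTED GTD ALGORITHMS}

The algorithm analyzed by \citet{liu15} starts from a fixed $z_1\in Z$, projects
after every step, and returns the average:
\begin{equation}\label{eq:alg}
z_{t+1}=\Pi\big(z_t-\alpha\hat F_t(z_t)\big),\qquad
(\bar\theta_n,\bar y_n)=\frac1n\sum_{t=1}^nz_t .
\end{equation}
Here $\Pi$ is the Euclidean projection onto $Z$, which acts separately on
$\theta$ and $y$. Its optimality condition $\ip{w-\Pi w}{u-\Pi w}\le0$ can be
written as
\begin{equation}\label{eq:pyth}
\|w-\Pi w\|^2+\|\Pi w-u\|^2\le\|w-u\|^2\qquad(w\in\mathbb{R}^{2d},\ u\in Z).
\end{equation}

\subsection{ASSUMPTIONS}

The following assumptions are those of \citet{liu15}, without the light-tail
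condition. They are in force from now on.

\begin{assumption}[{\bf Feasibility Sets}]\label{ass:feas}
The set $Z$ contains the unconstrained saddle point
$(\theta^*,y^*)=(A^{-1}b,0)$ of $\cL$. All vectors in $\Theta$ and in $Y$ have
norm at most $R$, where $R>0$.
\end{assumption}

\begin{assumption}[{\bf Non-singularity}]
The matrices $A$ and $C$ are invertible.
\end{assumption}

\begin{assumption}[{\bf Boundedness}]
We have $\|\phi(s)\|_\infty\le L$ for all $s$, $\rho_t\le\rho_{\max}$, and
$\E\|\hat F_t(z)-F(z)\|^2\le\sigma^2$ for all $z\in Z$.
\end{assumption}

\subsection{FINITE-SAMPLE PERFORMANCE BOUNDS}

The parameters of the problem enter through the two constants
\[
G_0=(2\|A\|+\tau)R+\sigma,\qquad
G_1=R\left(\rho_{\max}L\Big(2(1+\gamma)Ld+\frac{R_{\max}}R\Big)+\tau+\frac\sigma R\right).
\]

\begin{lemma}\label{lem:size}
We have $G_0\le G_1$, $\|b\|\le G_0/2$, and
$\E\|\hat F_t(z)\|^2\le\frac54G_0^2$ for all $z\in Z$.
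\end{lemma}
\begin{proof}
This is a direct computation, given in Appendix~\ref{app:size}.
\end{proof}

\begin{proposition}\label{pro:hp}
Let $n\ge1$, $\alpha>0$, and $\delta\in(0,1)$. With probability at least
$1-\delta$,
\begin{equation}\label{eq:hp}
\Err(\bar\theta_n,\bar y_n)\le
\frac{4R^2}{\alpha n}\Big(2+\log\frac1\delta\Big)+7\alpha G_0^2 .
\end{equation}
In particular, suppose that
\begin{equation}\label{eq:step}
\alpha=\frac{cR}{G\sqrt{5n}}\qquad\text{for some } c\in[2,4]\text{ and }G\in[G_0,G_1].
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:eps}
\Err(\bar\theta_n,\bar y_n)\le
\varepsilon_n:=\sqrt{\frac5n}\,\Big(8+2\log\frac2\delta\Big)RG_1 .
\end{equation}
\end{proposition}

The quantity $\varepsilon_n$ is exactly the bound in Proposition~3 of
\citet{liu15}, and Eq.~\ref{eq:step} includes their step size (see
Section~\ref{sec:reading}).

\begin{proof}
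Put $D^2=8R^2$, so that $Z$ has diameter at most $D$, and $H^2=\frac54G_0^2$. Let
$f_t=\alpha F(z_t)$, $g_t=\alpha\hat F_t(z_t)$, and $\zeta_t=f_t-g_t$. Write
$\E_t$ for expectation given the first $t-1$ samples. Then $\E_t\zeta_t=0$ and,
by Lemma~\ref{lem:size},
\begin{equation}\label{eq:mom}
\|f_t\|^2+\E_t\|\zeta_t\|^2=\E_t\|g_t\|^2\le\alpha^2H^2 .
\end{equation}

{\em The potential.} Compare the actual step with the noiseless, unprojected one
by setting
\[
X_t(u)=\|z_{t+1}-u\|^2-\|z_t-f_t-u\|^2,
\]
and define
\[
\psi_t(u)=\sum_{i=1}^tX_i(u)-\|z_1-u\|^2,\qquad
\Psi_t=\max_{u\in Z}\psi_t(u).
\]
Note that $\Psi_0=0$. Summing the identity
$2\ip{f_t}{z_t-u}=\|z_t-u\|^2-\|z_{t+1}-u\|^2+\|f_t\|^2+X_t(u)$ over $t$ and using
Proposition~\ref{pro:lin}, we get
\begin{equation}\label{eq:tele}
2\alpha n\,\Err(\bar\theta_n,\bar y_n)\le\Psi_n+2D^2+n\alpha^2H^2 .
\end{equation}

{\em One step.} For $u\in Z$, the distance $\|z_{t+1}-u\|$ is at most $D$. By
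Eq.~\ref{eq:pyth} it is also at most $\|z_t-g_t-u\|$. Hence
\begin{equation}\label{eq:cap}
X_t(u)\le\min\big\{D^2,\;2\ip{\zeta_t}{z_t-u}+\|g_t\|^2\big\}.
\end{equation}
Each $X_i$ is affine in $u$, so $\psi_t(u)=\mathrm{const}-\|w_t-u\|^2$ for a
vector $w_t$ determined by the first $t$ samples. The maximizer of $\psi_t$ on
$Z$ is therefore $u_t=\Pi w_t$, and Eq.~\ref{eq:pyth} with $w=w_{t-1}$ gives
\[
\Psi_t=\psi_{t-1}(u_t)+X_t(u_t)\le\Psi_{t-1}-\|u_{t-1}-u_t\|^2+X_t(u_t).
\]
Insert Eq.~\ref{eq:cap} and use
$2\ip{\zeta_t}{u_{t-1}-u_t}\le\|\zeta_t\|^2+\|u_{t-1}-u_t\|^2$. This yields
\[
\frac{\Psi_t-\Psi_{t-1}}{D^2}\le\min\{1,\,x_t+q_t\},\qquad
x_t=\frac{2\ip{\zeta_t}{z_t-u_{t-1}}}{D^2},\quad
q_t=\frac{\|\zeta_t\|^2+\|g_t\|^2}{D^2}.
\]

{\em Markov's inequality.} The function $x\mapsto e^{\min\{1,x\}}$ is
$3$-Lipschitz and is at most $1+x+x^2$ on all of $\mathbb{R}$. Since $z_t$ and
$u_{t-1}$ are determined by the first $t-1$ samples, $\E_tx_t=0$. Also
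$x_t^2\le4\|\zeta_t\|^2/D^2$. So, by Eq.~\ref{eq:mom},
\[
\E_t\,e^{(\Psi_t-\Psi_{t-1})/D^2}\le\E_t\big[1+x_t+x_t^2+3q_t\big]
\le1+\frac{10\alpha^2H^2}{D^2}.
\]
Iterating gives $\E\,e^{\Psi_n/D^2}\le e^{10n\alpha^2H^2/D^2}$. By Markov's
inequality, $\Psi_n\le10n\alpha^2H^2+D^2\log\frac1\delta$ with probability at
least $1-\delta$. Together with Eq.~\ref{eq:tele} and
$\frac{11}2H^2\le7G_0^2$, this proves Eq.~\ref{eq:hp}.

For the step size in Eq.~\ref{eq:step}, the right side of Eq.~\ref{eq:hp} is at
most
\[
\sqrt{\frac5n}\,\Big(\frac8c+\frac{7c}5+\frac4c\log\frac1\delta\Big)RG .
\]
On $[2,4]$ we have $4/c\le2$, and the convex function $8/c+7c/5$ has endpoint
values $6.8$ and $7.6$. Since $G\le G_1$, Eq.~\ref{eq:eps} follows.
\end{proof}

To pass from the gap to the residual, \citet{liu15} evaluate the maximum over $y$
at the unconstrained maximizer. This step presupposes that the maximizer is
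feasible:
\begin{equation}\label{eq:Y}
M^{-1}(b-A\theta)\in Y\qquad\text{for all }\theta\in\Theta .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\alpha$ be as in Eq.~\ref{eq:step} and let $Y$ satisfy Eq.~\ref{eq:Y}. Then,
with probability at least $1-\delta$,
\[
\tfrac12\|A\bar\theta_n-b\|_\xi^2
\;\le\;\tau\xi_{\max}\,\Err(\bar\theta_n,\bar y_n)
\;\le\;\tau\xi_{\max}\,\varepsilon_n .
\]
\end{theorem}
\begin{proof}
Since $\theta^*\in\Theta$ and
$\cL(\theta^*,\bar y_n)=-\frac12\|\bar y_n\|_M^2\le0$, we have
\begin{equation}\label{eq:lower}
\Err(\bar\theta_n,\bar y_n)\ge\cL(\bar\theta_n,y)\qquad\text{for all }y\in Y.
\end{equation}
Let $v=b-A\bar\theta_n$ and take $y=M^{-1}v$. The right side becomes
$\frac12\|v\|_{M^{-1}}^2\ge\|v\|^2/(2\tau)$. As
$\|v\|_\xi^2\le\xi_{\max}\|v\|^2$, the first inequality follows. The second is
Eq.~\ref{eq:eps}.
\end{proof}

\section{FURTHER ANALYSIS}

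The proof is now complete. This section compares the statement with the original
and records one consequence.

\subsection{DISCUSSION OF THE ORIGINAL STATEMENT}\label{sec:reading}

{\bf Step size.} \citet{liu15} prescribe the step $2/(M_*\sqrt{5n})$, where
$M_*=R(G_0+\|b\|)$. Their proof uses it as a mirror-descent step for the
distance-generating function $\|z\|^2/(4R^2)$, both radii being taken equal to
$R$. In the Euclidean form of Eq.~\ref{eq:alg}, this is
\[
\alpha=2R^2\cdot\frac{2}{M_*\sqrt{5n}}=\frac{cR}{G_0\sqrt{5n}},\qquad
c=\frac{4G_0}{G_0+\|b\|}.
\]
By Lemma~\ref{lem:size}, $c\in[8/3,4]$, so Eq.~\ref{eq:step} holds.

The rescaling by $R^2$ cannot be omitted. Take $d=1$, $\phi\equiv1$, $\gamma=0$,
$\pi=\pi_b$, zero rewards, $\Theta=Y=[-R,R]$, and $\theta_1=R$. Then $A=M=1$,
$b=\sigma=0$, and $G_0=G_1=3R$. Fix $n$ so large that $\varepsilon_n<R^2/4$, a
condition that does not depend on $R$. With the unscaled step
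$\alpha=2/(3R^2\sqrt{5n})$ we have $\bar\theta_n\ge R(1-n\alpha)$, and
$n\alpha\to0$ as $R\to\infty$. For large $R$ this gives
$\Err\ge\bar\theta_n^2/2>\varepsilon_n$.

\medskip\noindent
{\bf Range of the maximum.} The original definition of $\Err$ leaves the ranges
of $\theta$ and $y$ unspecified. If both are $\mathbb{R}^d$, the first inequality
of Theorem~\ref{thm:main} holds by the same proof with no condition on $Y$, but
$\Err=\infty$ whenever $\bar y_n\ne0$. The rate must therefore refer to
Definition~\ref{def:err}, as it does in the original proof.
Proposition~\ref{pro:hp} establishes that rate without Eq.~\ref{eq:Y}.

The residual bound does need a condition on $Y$. The choice $Y=\{0\}$ satisfies
Assumption~\ref{ass:feas}, yet it gives $\bar\theta_n=\theta_1$ and $\Err=0$ for
every $n$, whatever the residual at $\theta_1$. Eq.~\ref{eq:Y} can, however, be
replaced by the condition that $Y$ contains the ball of radius $r>0$ about $0$
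and $\varepsilon_n\le\tau r^2/2$. Indeed, if $\|v\|>\tau r$, then
Eq.~\ref{eq:lower} with $y=rv/\|v\|$ gives $\Err>\tau r^2/2$. On the event in
Eq.~\ref{eq:eps} we thus have $v/\tau\in Y$, and this choice of $y$ gives
$\Err\ge\|v\|^2/(2\tau)$ as before.

\medskip\noindent
{\bf Constants.} The original proof inserts constants computed from second
moments into the light-tail condition, although second moments do not bound
exponential moments. It also uses $\|b\|\le\rho_{\max}LR_{\max}$, which in general
needs a further factor $\sqrt d$. Our proof uses neither step, and shows that the
stated bound $\varepsilon_n$ is nevertheless correct.

\subsection{DEPENDENCE ON THE CONFIDENCE LEVEL}

Eq.~\ref{eq:hp} holds for every step size. If $\delta$ is known in advance, the
choice $\alpha=\frac{2R}{G_0}\sqrt{(2+\log(1/\delta))/(7n)}$ gives, with
probability at least $1-\delta$,
\[
\Err(\bar\theta_n,\bar y_n)\le11\,RG_0\sqrt{\frac{2+\log(1/\delta)}{n}} .
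\]
The dependence on $\delta$ is then sub-Gaussian, although the noise enters only
through its variance.

\section{SUMMARY}

We proved the finite-sample bound of \citet{liu15} for projected GTD and GTD2,
on-policy and off-policy, from the Pythagorean inequality for projections, a
scalar bound on the exponential, and Markov's inequality. The simplification
comes from using the bounded feasible set to cap the increments of a single
potential. Independence of the samples was used only to obtain
$\E_t\zeta_t=0$ and Eq.~\ref{eq:mom}. We leave open whether the same cap also
shortens the analysis for Markov data.

\appendix

\section{PROOF OF LEMMA~\ref{lem:size}}\label{app:size}

\begin{proof}
Feature vectors have norm at most $L\sqrt d$, so
$\|A\|\le\E\|\hat A_t\|\le(1+\gamma)\rho_{\max}L^2d$. This gives $G_0\le G_1$.
Since $b=A\theta^*$ with $\theta^*\in\Theta$, we have
$\|b\|\le\|A\|R\le G_0/2$. Put $K=(2\|A\|+\tau)R$. For $z=(\theta,y)\in Z$, it
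follows that $\|A^\top y\|\le K/2$ and $\|A\theta+My-b\|\le K$. Therefore
\[
\E\|\hat F_t(z)\|^2\le\|F(z)\|^2+\sigma^2\le\tfrac54K^2+\sigma^2
\le\tfrac54G_0^2 .\qedhere
\]
\end{proof}

\end{document}
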